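# Universal Exponential Spectral Pursuit: An Initialization Method for Sparse Phase Retrieval under Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse phase retrieval asks for an $n$-dimensional $k$-sparse signal $\mathbf x$, given the magnitudes of $m$ linear measurements. The exponential spectral pursuit (ESP) of Xu, Zhang and Wang finds an initialization from $O(k\|\mathbf x\|^2\|\mathbf x\|_\infty^{-2}\log n)$ Gaussian measurements. We attain this bound for i.i.d. entries from every centered law of finite variance that is not concentrated on a circle or a line. At the same sample size, a refinement converges geometrically to the signal, and one matrix serves all signals at once. Heavier tails reduce the sample complexity: tail index $\gamma\in(2,4)$ needs only $O(k^{\gamma/2}\log n)$ measurements, even for flat signals. For very sparse signals and a broad class of laws, we prove a matching low-degree lower bound.

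## 1. Introduction

In phase retrieval, a signal $\mathbf x\in\mathbb C^n$ has to be found from the magnitudes
$$y_i=|\mathbf a_i^*\mathbf x|,\qquad i=1,\dots,m.\tag{1}$$
Such data occur in crystallography, optics and astronomy (Shechtman et al., 2015). A $k$-sparse signal is determined by $O(k\log n)$ random measurements (Eldar & Mendelson, 2014). The standard efficient algorithms (Cai et al., 2016; Wang et al., 2018; Jagatap & Hegde, 2019) use
$$m\gtrsim k^2\log n\tag{2}$$
Gaussian measurements, and their bottleneck is the initialization.

Fewer measurements suffice for uneven signals. Let $\xi_1\ge\xi_2\ge\cdots$ be the numbers $|x_j|^2/\|\mathbf x\|^2$ in decreasing order. Put $q_p=\xi_1+\dots+\xi_p$, $q_0=0$ and $s=\xi_1$. Building on Wu & Rebeschini (2021) and Cai et al. (2023), Xu et al. (2024, Theorem 3.6) showed that ESP reaches a $\delta$-neighborhood of a fixed signal when
$$m\gtrsim (k/s)\log n.\tag{3}$$
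Their generalized ESP (Xu et al., 2025a) lowers this to
$$m\gtrsim\min_{p\le k}\max\{p^2/q_p^2,\ k/q_p\}\log n.\tag{4}$$
For sparse PCA, Xu et al. (2025b) obtain $\max_{p\le k}(p/q_p^2)\log n$ by growing the support gradually. Recent work optimizes the diagonal screening step (Xu & Eldar, 2026) and treats approximately sparse signals (Chen & Maleki, 2026).

All of these algorithmic results assume Gaussian data. The efficient methods we know for general i.i.d. ensembles have the quadratic cost (2). They also assume sub-Gaussian entries (Chen et al., 2015; Tan, 2017), or a smooth density and higher moments (Yang et al., 2017). Weak moments are an obstacle even for linear measurements, where basis pursuit can fail on 1-sparse vectors (Lecué & Mendelson, 2017).

In this paper the entries $a_{ij}$ are i.i.d. copies of a complex random variable $\alpha$ with known law, $\mathbb E\alpha=0$ and $\mathbb E|\alpha|^2=1$. We develop universal exponential spectral pursuit (UESP), which reaches a $2\delta$-neighborhood of $\mathbf x$ when $m\gtrsim\Lambda_\delta(\mathbf x)\log n$, where
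$$\Lambda_\delta(\mathbf x)=\max_{p\ge0:\ q_p\le1-\delta^2}\frac1{q_p\xi_{p+1}+\Phi(\xi_{p+1})},\qquad \Phi(t)=\mathbb E\min\{1,t^2|\alpha|^4\}.\tag{5}$$
In particular, it is enough that
$$m\gtrsim\min\Big\{\frac ks,\ \frac1{\Phi(1/k)}\Big\}\log n.\tag{6}$$

This improves on (3) in three ways.

1. The law only needs a finite variance and must not be concentrated on a circle or a line. For symmetric laws, the second condition is necessary for identifiability.
2. The bound is never of larger order than (3) or (4). It is $o(k^2)\log n$ for every $k$-sparse signal as soon as $\mathbb E|\alpha|^4=\infty$.
3. With a refinement stage, the sample size (6) gives any prescribed accuracy. The sample size (3) does so for all signals simultaneously.

Section 2 describes the method, and Section 3 analyzes its steps. Section 4 evaluates the bound for several ensembles, and Section 5 concludes. Complete proofs are in the appendices.

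## 2. Algorithm

We write $\mathbf x_S$ for the restriction of a vector to $S$, and $\mathbf M_S$ for the restriction of a matrix to $S\times S$, both padded with zeros. The map $\mathcal H_k$ keeps the $k$ entries of largest modulus. The nuclear norm is $\|\cdot\|_*$.

**Definition 2.1.** Let $B\ge1$. The law of $\alpha$ is *$B$-admissible* if there are functions $\phi:\mathbb C\to\mathbb C$ and $\chi:\mathbb C\to\mathbb R$, bounded by $B$ and zero outside the disc of radius $B$, such that
$$\begin{aligned}&\mathbb E\phi(\alpha)=\mathbb E[\phi(\alpha)\alpha]=0,&&\mathbb E[\phi(\alpha)\bar\alpha]=1,\\&\mathbb E\chi(\alpha)=\mathbb E[\chi(\alpha)\alpha]=0,&&\mathbb E[\chi(\alpha)|\alpha|^2]=1.\end{aligned}\tag{7}$$

Every law not concentrated on a circle or a line is $B$-admissible for some $B$ (Lemma B.1). Let $\mathbf K(\mathbf a)$ be the Hermitian matrix with diagonal entries $\chi(a_j)$ and off-diagonal entries $\phi(a_j)\overline{\phi(a_l)}$. For a small constant $\rho\in(0,1]$, put
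$$g(u)=\operatorname{sgn}(u)\,\frac{1-e^{-\rho|u|}}{\rho}.$$
We use the spectra
$$\mathbf L(\mathbf z,r)=\mathbf z\mathbf z^*+\frac rm\sum_{i=1}^m g\Big(\frac{y_i^2-|\mathbf a_i^*\mathbf z|^2}{r}\Big)\mathbf K(\mathbf a_i),\qquad\mathbf L=\mathbf L(\mathbf 0,1).\tag{8}$$
Both $g$ and the entries of $\mathbf K$ are bounded, so these matrices concentrate whatever the tails of $\alpha$. When $\|\mathbf x\|\le1$, each entry of $\mathbb E\mathbf L$ equals the corresponding entry of $\mathbf x\mathbf x^*$ up to a *relative* error $O(\rho)$ (Lemma B.2). This property replaces rotation invariance.

Fix $\delta,\varepsilon\in(0,1/2)$, and set
$$\ell=\log(n/\varepsilon),\qquad\sigma=C_1\sqrt{\ell/m},\qquad\nu=\delta^2/3.$$
The constants $\theta,\rho,C_1,\kappa$ are specified in Section 3.1. A level $t\in\{1,\frac12,\frac14,\dots\}$ is *active* if $t\ge\theta\delta^2/(8n)$ and $\Phi(t)\ge\kappa^4\sigma^2$. The test of an index $j$ at level $t$ is the first applicable rule below.

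- **(a)** If $\Phi(t)\le(200Bt)^2$, accept when $L_{jj}\ge t/2$.
- **(b)** If $\pi_t:=\mathbb P(t|\alpha|^2>100)\ge\Phi(t)/2$, accept when more than half of the rows with $t|a_{ij}|^2>100$ satisfy $y_i^2\ge t|a_{ij}|^2/4$.
- **(c)** Otherwise, accept when $\frac1m\sum_ig(y_i^2)\tilde h(a_{ij})\ge\frac12\mathbb Eh(\alpha)^2$, where
$$h(a)=t|a|^2\mathbf 1\{t|a|^2\le100\},\qquad\tilde h=h-\mathbb Eh(\alpha)-2\operatorname{Re}\big(\phi\,\mathbb E[h(\alpha)\bar\alpha]\big).$$

> **Algorithm 1: Universal Exponential Spectral Pursuit**
>
> **Input:** the data $(\mathbf a_i,y_i)_{i\le m}$ and the parameters $\delta,\varepsilon$.
>
> **Normalization:** Let $\lambda$ be the smallest integer power of 2 with $\frac1m\sum_i\min\{1,y_i^2/\lambda^2\}\le2\theta$. Replace each $y_i$ by $y_i/\lambda$.
>
> **Step 1:** Let $S$ consist of the indices accepted at some active level.
>
> **Step 2:** Compute the largest eigenvalue $\hat Q$ of $\mathbf L_S$ and a unit eigenvector $\mathbf v$ for it. Put $S'=S\cup\{j:|(\mathbf L\mathbf v)_j|\ge\kappa\sigma\}$. If $\mathbf L_{S'}$ has an eigenvalue at least $(1+\nu)\hat Q$, replace $S$ by $S'$ and repeat.
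>
> **Step 3:** Put $\mathbf z=\sqrt{\hat Q}\,\mathbf v$.
>
> **Output:** $\lambda\mathbf z$. If $\lambda$ is undefined or $\hat Q\le0$ at some stage, output $\mathbf 0$.

The steps have the following roles.

1. **Step 1** examines one column at a time. Rule (a) is the usual diagonal search. Rules (b) and (c) use rows where $a_{ij}$ is unusually large, since $x_j$ then has a visible effect on $y_i$.
2. **Step 2** uses the coordinates already found to detect smaller ones. If they carry energy $Q$, then $|(\mathbf L\mathbf v)_j|$ is close to $\sqrt Q\,|x_j|$.
3. **Step 3** estimates the signal on the final set.

For the refinement, define $\mathcal P(\mathbf M,\mathbf v)=\mathbf w/\sqrt{|\mathbf v^*\mathbf w|}$, where $\mathbf w=\mathcal H_k(\mathbf M\mathbf v)$.

> **Algorithm 2: Refinement**
>
> **Input:** the normalized data, $k$, and a $k$-sparse vector $\mathbf z_0$.
>
> **Iteration:** $\mathbf z_{T+1}=\mathcal P\big(\mathbf L(\mathbf z_T,2^{-T}),\mathbf z_T\big)$.
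>
> **Output:** $\lambda\mathbf z_T$.

Several ingredients come from earlier work. The exponential weight is due to Gao & Xu (2017), and using it against heavy tails is in the spirit of Catoni (2012). The matrix $\mathbf K$ is a bounded substitute for the second-order Stein score used by Yang et al. (2017). Step 2 adapts the growth scheme of Xu et al. (2025b), and $\mathcal P$ is a truncated power step (Yuan & Zhang, 2013; Cai et al., 2023). Li & Zhang (2013) used ratios $y_i/a_{ij}$, as rule (b) does, for linear measurements with stable entries.

## 3. Main results

### 3.1. Preliminaries

**Definition 3.1.** Let $\operatorname{dist}(\mathbf u,\mathbf v)=\min_{|\omega|=1}\|\mathbf u-\omega\mathbf v\|$. The $d$-sparse spectral norm is $\tau(\mathbf M,d)=\max_{|S|\le d}\|\mathbf M_S\|$.

Throughout, $n\ge2$ and the law is $B$-admissible. Unless stated otherwise, $c$ and $C$ depend only on $B$ and $\delta$. The constant $\theta=\theta(B)$ comes from Lemma B.4. We then choose $\rho$ sufficiently small, $C_1$ as in Lemma B.3, and $\kappa$ sufficiently large, in this order.

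An event holds *with high probability* if it fails with probability at most $e^{-\beta\ell}$, where $\beta$ can be made any fixed constant by enlarging $C_1$, $\kappa$ and $C$.

By Lemma B.4, the normalization reduces the analysis to signals with
$$\theta/4\le\|\mathbf x\|^2\le1.\tag{9}$$
Propositions 3.2–3.4 concern a fixed signal of this kind. Put $\eta=\nu/100$. By Lemmas B.2 and B.3, with high probability $\mathbf L=\mathbf x\mathbf x^*+\mathbf E+\mathbf W$, where
$$|E_{jl}|\le\eta|x_j||x_l|,\qquad\tau(\mathbf W,d)\le\sigma\sqrt d\quad\text{for all }d\le\sigma^{-2}.\tag{10}$$

### 3.2. Step 1: Coordinate search

**Proposition 3.2.** *With high probability, at every active level $t$, the test accepts all $j$ with $t\le|x_j|^2\le2t$ and rejects all $j$ with $|x_j|^2\le t/16$.*

*Sketch of Proof:* The functions $\chi$ and $\tilde h$ are orthogonal to $1$, $\alpha$ and $\bar\alpha$. In a Taylor expansion of $g(y_i^2)$ in $a_{ij}$, only the second-order remainder survives, and it measures $|x_j|^2$. Under rule (b), the entry $a_{ij}$ is large enough for a direct comparison. Each rule errs with probability at most $2e^{-cm\Phi(t)}$. ∎

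### 3.3. Step 2: Support recovery

**Proposition 3.3.** *Suppose that (10) and the conclusion of Proposition 3.2 hold, and that $m\ge C\Lambda_\delta(\mathbf x)\ell$. Then Step 2 stops within $C\log(2/s)$ rounds. Its final set $S$, with $Q=\|\mathbf x_S\|^2$, satisfies $Q\ge(1-2\delta^2)\|\mathbf x\|^2$ and*
$$\sigma^2|S|\le\eta^2Q^2.\tag{11}$$

*Sketch of Proof:* If Step 1 does not reach the $(p+1)$-th largest entry, then $\Phi(\xi_{p+1})$ is small. The sample size condition then makes $q_p\xi_{p+1}$ large, which is what Step 2 needs. Each round increases $Q$ by a constant factor and preserves (11). ∎

### 3.4. Step 3: Signal estimation

**Proposition 3.4.** *Under the assumptions of Proposition 3.3, $\operatorname{dist}(\mathbf z,\mathbf x)<2\delta\|\mathbf x\|$.*

*Sketch of Proof:* By (10) and (11), $\mathbf L_S$ is within $2\eta Q$ of $\mathbf x_S\mathbf x_S^*$. Hence $\mathbf z$ is close to $\mathbf x_S$. ∎

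### 3.5. Initialization via UESP

The three propositions give our main result.

**Theorem 3.5.** *Let the law of $\alpha$ be $B$-admissible, and fix $\mathbf x\ne\mathbf 0$. If*
$$m\ge C\,\Lambda_\delta(\mathbf x)\log(n/\varepsilon),$$
*then with probability at least $1-\varepsilon$ the output of Algorithm 1 is at distance less than $2\delta\|\mathbf x\|$ from $\mathbf x$. If $\mathbf x$ is $k$-sparse, then*
$$\Lambda_\delta(\mathbf x)\le C\min\Big\{\frac ks,\ \ \min_{1\le p\le k}\max\Big\{\frac{p^2}{q_p^2},\frac k{q_p}\Big\},\ \ \frac1{\Phi(1/k)}\Big\}.\tag{12}$$

Algorithm 1 does not need to know $k$ or the numbers $\xi_p$. It takes $O(mn\log n)$ operations, apart from $O(\log(2/s))$ leading-eigenvector computations.

### 3.6. Exact and uniform recovery

**Theorem 3.6.** *Let the law of $\alpha$ be $B$-admissible. There is a constant $C=C(B)$ such that, with probability at least $1-\varepsilon$, Algorithm 2 satisfies*
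$$\operatorname{dist}(\lambda\mathbf z_T,\mathbf x)\le2^{-T}\|\mathbf x\|\qquad\text{for all }T\ge0$$
*in each of the following settings.*

1. *The $k$-sparse signal $\mathbf x$ is fixed, $m\ge C(\Lambda_{1/16}(\mathbf x)+k)\log(n/\varepsilon)$, and $\mathbf z_0=\mathcal H_k(\mathbf z)$, where $\mathbf z$ comes from Algorithm 1 with $\delta=1/16$.*
2. *We have $s_0\in[1/k,1]$, $m\ge C(k/s_0)\log(n/\varepsilon)$, and $\mathbf z_0=\mathcal P(\mathbf L,\mathbf v)$, where $\mathbf v$ is the longest of the vectors $\mathcal H_k(\mathbf L\mathbf e_j)$. Here the conclusion holds simultaneously for all $k$-sparse $\mathbf x\neq\mathbf 0$ with $s\ge s_0$.*

*Sketch of Proof:* The argument of $g$ in (8) is $\mathbf a_i^*\mathbf M\mathbf a_i$, with $\mathbf M=(\mathbf x\mathbf x^*-\mathbf z\mathbf z^*)/r$. Our estimates hold uniformly over sparse $\mathbf M$ of rank two with $\|\mathbf M\|_*\le1$. Thus $\mathbf L(\mathbf z,r)$ differs from $\mathbf x\mathbf x^*$ by a small multiple of $r$, and one power step halves the error bound. ∎

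Each iteration costs $O(mn)$ operations and reuses the same data. The starting point in setting 2 costs $O(mn^2)$. Since $1/\Phi(1/k)\ge k$, the sample size (6) suffices in setting 1.

### 3.7. Discussion

**Comparison with ESP.** The Gaussian law is admissible, so (12) recovers (3) and (4). The gain can be polynomial. For $\xi_p\propto p^{-1/2}$, $p\le k$, the bounds (3), (4) and ours are $k^{3/2}\log n$, $k^{4/3}\log n$ and $k\log n$, respectively. The last rate agrees with that of Xu et al. (2025b) for sparse PCA.

Xu et al. (2024) write their failure probability as $e^{-c_\delta m}$. The Bernstein bounds behind it, their (53) and (54), have an exponent of order $ms/k$. Taking $\ell=cms/k$ gives the same exponent here. Unlike ESP, our method has tuning constants.

**The condition on the law.** If a centered law lies on a line, then $\mathbf x$ and $\bar{\mathbf x}$ produce the same data. If $|\alpha|$ is constant, then $\mathbf e_1$ and $\mathbf e_2$ do. These obstructions are familiar from dense phase retrieval (Krahmer & Stöger, 2020). A symmetric law on an off-center circle has at most two atoms, so it lies on a line. Hence our theorems cover every symmetric law of finite variance for which the problem is identifiable.

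**Optimality.** We show that the factor $\Lambda_\delta$ is necessary in the low-degree model. Arpino & Venkataramanan (2023) used this model to give evidence for the Gaussian $k^2$ barrier.

Take a unit $k$-sparse signal and an index $p$ with $q_p\le1-\delta^2$. Under $\mathbb P$, its $p$ largest entries sit on a known set $H$, and the other entries are permuted uniformly at random. Under $\mathbb Q$, all columns outside $H$ are redrawn after $\mathbf y$ has been generated. Distinguishing the two means detecting any trace of the signal outside $H$.

A statistic has *column degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on $\mathbf y$, the columns in $H$, and at most $D$ further columns. This is the coordinate degree of Hopkins (2018), with columns as coordinates. Put $\Psi(t)=\mathbb E\min\{t|\alpha|^2,t^2|\alpha|^4\}$.

**Theorem 3.7.** *Let $\alpha=\alpha'+\varsigma\zeta$, where $\varsigma>0$, $\alpha'$ is symmetric, and $\zeta\sim\mathcal{CN}(0,1)$ is independent of $\alpha'$. There is $c=c(\varsigma,\delta)>0$ with the following property. Let $n\to\infty$ with $\log k=o(\sqrt{\log n})$ and $1\le D\le\delta^2/(2\xi_{p+1})$, and suppose that*
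$$m\le\frac{c\log n}{q_p\xi_{p+1}+\Psi(\xi_{p+1})+D\xi_{p+1}^2}.\tag{13}$$
*Then every statistic $f\in L^2(\mathbb P)$ of column degree at most $D$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}f}+\sqrt{\operatorname{Var}_{\mathbb Q}f}\Big).$$

Suppose that $\mathbb E|\alpha|^4<\infty$, or that $\mathbb P(|\alpha|>u)\asymp u^{-\gamma}$ with $\gamma>2$. Then $\Psi\asymp\Phi$ on $(0,1]$. For fixed $D$ and large $\Lambda_\delta$, the bound (13) at the maximizer in (5) therefore has order $\Lambda_\delta(\mathbf x)\log n$. Theorem 3.7 concerns a restricted class of tests, and we claim no optimality when $k$ is a power of $n$.

## 4. Examples

The table lists sample sizes that suffice for Theorem 3.6(1), whatever the $k$-sparse signal. They follow from (12). Each law is admissible and scaled to unit variance.

| Law of the entries | Sufficient $m$, up to a constant |
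|---|---|
| Finite fourth moment (Gaussian, uniform on a disc, 16-QAM) | $(k/s)\log n$ |
| $\mathbb P(\lvert\alpha\rvert>u)\asymp u^{-4}$ | $\min\{k/s,\ k^2/\log(ek)\}\log n$ |
| $\mathbb P(\lvert\alpha\rvert>u)\asymp u^{-\gamma}$, $2<\gamma<4$ (Student) | $\min\{k/s,\ k^{\gamma/2}\}\log n$ |
| $\mathbb P(\lvert\alpha\rvert>u)\asymp(u\log u)^{-2}$ | $k\log^2(ek)\log n$ |
| $\alpha=(\zeta+\sqrt k\,b)/\sqrt2$ | $k\log n$ |

In the last row, $k\ge2$ and $\zeta\sim\mathcal{CN}(0,1)$. The independent variable $b$ equals each of $\pm1$ with probability $1/(2k)$, and is $0$ otherwise. This law dominates $\frac12\mathcal{CN}(0,\frac12)$, so $B$ is an absolute constant by Lemma B.1. Also $\Phi(1/k)\ge1/(8k)$. Thus perturbing a fraction $1/k$ of the entries of a Gaussian matrix removes the quadratic cost. Specially designed matrices were already known to achieve this order (Bahmani & Romberg, 2015).

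By monotone convergence, $\Phi(t)/t^2\to\mathbb E|\alpha|^4$ as $t\to0$. So the cost of UESP for flat signals is $o(k^2)\log n$ exactly when the fourth moment is infinite.

## 5. Conclusion

The sample complexity of ESP holds for every admissible i.i.d. ensemble with two moments. It holds uniformly over signals and for every target accuracy. When the fourth moment is infinite, the function $\Phi$ quantifies a further saving.

For flat signals and Gaussian measurements our bound is still $k^2\log n$, so the gap raised by Xu et al. (2024) remains in that case. The best sample complexity for heavy-tailed ensembles when $k$ is a power of $n$ is also open.

## References

Arpino, G. and Venkataramanan, R. Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*, 2023.

Bahmani, S. and Romberg, J. Efficient compressive phase retrieval with constrained sensing vectors. *NeurIPS*, 2015.

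Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

Cai, J.-F., Li, J., and You, J. Provable sample-efficient sparse phase retrieval initialized by truncated power method. *Inverse Probl.*, 39, 2023.

Cai, T. T., Li, X., and Ma, Z. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Ann. Stat.*, 44, 2016.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.*, 48, 2012.

Chen, J. and Maleki, A. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

Chen, Y., Chi, Y., and Goldsmith, A. J. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 61, 2015.

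Eldar, Y. C. and Mendelson, S. Phase retrieval: stability and recovery guarantees. *Appl. Comput. Harmon. Anal.*, 36, 2014.

Gao, B. and Xu, Z. Phaseless recovery using the Gauss–Newton method. *IEEE Trans. Signal Process.*, 65, 2017.

Hopkins, S. B. *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell University, 2018.

Jagatap, G. and Hegde, C. Sample-efficient algorithms for recovering structured signals from magnitude-only measurements. *IEEE Trans. Inf. Theory*, 65, 2019.

Krahmer, F. and Stöger, D. Complex phase retrieval from subgaussian measurements. *J. Fourier Anal. Appl.*, 26, 2020.

Lecué, G. and Mendelson, S. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19, 2017.

Li, P. and Zhang, C.-H. Exact sparse recovery with L0 projections. *KDD*, 2013.

Shechtman, Y., Eldar, Y. C., Cohen, O., Chapman, H. N., Miao, J., and Segev, M. Phase retrieval with application to optical imaging: a contemporary overview. *IEEE Signal Process. Mag.*, 32, 2015.

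Tan, Y. S. Sparse phase retrieval via sparse PCA despite model misspecification: a simplified and extended analysis. arXiv:1712.04106, 2017.

Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.

Wang, G., Zhang, L., Giannakis, G. B., Akçakaya, M., and Chen, J. Sparse phase retrieval via truncated amplitude flow. *IEEE Trans. Signal Process.*, 66, 2018.

Wu, F. and Rebeschini, P. Hadamard Wirtinger flow for sparse phase retrieval. *AISTATS*, 2021.

Xu, M. and Eldar, Y. C. Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization. arXiv:2606.21504, 2026.

Xu, M., Zhang, Y., and Wang, J. Exponential spectral pursuit: an effective initialization method for sparse phase retrieval. *ICML*, 2024.

Xu, M., Zhang, Y., and Wang, J. Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval. arXiv:2503.01335, 2025a.

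Xu, M., Wang, J., and Eldar, Y. C. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025b.

Yang, Z., Balasubramanian, K., Wang, Z., and Liu, H. Estimating high-dimensional non-Gaussian multiple index models via Stein's lemma. *NeurIPS*, 2017.

Yuan, X.-T. and Zhang, T. Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.*, 14, 2013.

## A. Proofs of Propositions and Theorems

The lemmas used here are proved in Appendix B. Gradients are taken with respect to real and imaginary parts.

### A.1. Proof of Proposition 3.2

Fix $j$ and an active level $t$. Call $j$ *large* if $t\le|x_j|^2\le2t$, and *small* if $|x_j|^2\le t/16$. For one row, write $\mathbf a^*\mathbf x=Z+w$ with $w=\bar a_jx_j$. Then $Z$ is independent of $a_j$, and $\mathbb E|Z|^2\le1$.

**Rule (a).** By Lemma B.2, $\mathbb EL_{jj}$ is within $\eta|x_j|^2$ of $|x_j|^2$. The summands are bounded by $B/\rho$. Hoeffding's inequality bounds the error probability by $2e^{-cmt^2}$, and $t^2\ge\Phi(t)/(200B)^2$.

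**Rule (b).** Suppose that $\sqrt t\,|a_j|>10$. With conditional probability at least $0.84$ we have $|Z|\le5/2$. In that case
$$y\ge\sqrt t\,|a_j|-\tfrac52>\tfrac12\sqrt t\,|a_j|\ \text{ for large }j,\qquad y\le\tfrac14\sqrt t\,|a_j|+\tfrac52<\tfrac12\sqrt t\,|a_j|\ \text{ for small }j.$$
Give each row the value $1$ for a correct vote, $-1$ for a wrong vote, and $0$ if it does not vote. These values are independent, with mean at least $0.68\pi_t$ and second moment $\pi_t$. By Bernstein's inequality, the error probability is at most $2e^{-cm\pi_t}$, and $\pi_t\ge\Phi(t)/2$.

**Rule (c).** Put $\mu^2=\mathbb Eh(\alpha)^2$. We have $\Phi(t)\le\mu^2+\pi_t$, and neither earlier rule applies. Hence $\mu^2\ge\Phi(t)/2$ and $\mu\ge96Bt$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\tilde h(\alpha)=\mathbb E[\tilde h(\alpha)\bar\alpha]=0,\qquad|\tilde h-h|\le3B\mu.$$
Let $F(u)=\mathbb E\,g(|Z+u|^2)$ and $F_2(u)=F(u)-F(0)-\langle\nabla F(0),u\rangle$. The mean of the test statistic is then $\mathbb E[F_2(w)\tilde h(a_j)]$.

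The Hessian of $u\mapsto g(|u|^2)$ has eigenvalues $2e^{-\rho|u|^2}$ and $2e^{-\rho|u|^2}(1-2\rho|u|^2)$. Both are at most 2 in modulus, so $|F_2(u)|\le|u|^2$. Replacing $\tilde h$ by $h$ therefore changes the mean by at most $3B\mu\cdot2t\le\mu^2/16$.

For small $j$, we have $|\mathbb E[F_2(w)h(a_j)]|\le\mathbb E[|w|^2h(a_j)]\le\mu^2/16$.

For large $j$, we have $|w|\le15$ wherever $h(a_j)\ne0$. The scalar case of (21) gives
$$\big|F_2(w)-|w|^2\big|\le3\rho\,\mathbb E(|Z|+15)^2\,|w|^2\le|w|^2/4.$$
Hence $\mathbb E[F_2(w)h(a_j)]\ge3\mu^2/4$.

The mean is thus at most $\mu^2/8$ for small $j$, and at least $11\mu^2/16$ for large $j$. The summands are bounded by $C$ and have variance at most $C\mu^2$. Bernstein's inequality bounds the error probability by $2e^{-cm\mu^2}$.

In every case the error probability is at most $2e^{-cm\Phi(t)}\le2e^{-c\kappa^4\ell}$, with $c$ independent of $\kappa$. A union bound over $n$ indices and $O(\log n)$ levels completes the proof. ∎

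### A.2. Proof of Proposition 3.3

Write $e_p=\xi_p\|\mathbf x\|^2$ and $E_p=q_p\|\mathbf x\|^2$. Call $p$ *relevant* if $q_p\le1-\delta^2$. By (9), Lemma B.1 and the sample size condition, every relevant $p$ satisfies
$$E_pe_{p+1}+\Phi(e_{p+1})\ge5\kappa^4\sigma^2,\qquad e_{p+1}\ge\theta\delta^2/(4n).$$
Let $t$ be the level with $t\le e_{p+1}<2t$. If $t$ is not active, then $\Phi(e_{p+1})\le4\Phi(t)<4\kappa^4\sigma^2$. It follows that
$$E_pe_{p+1}\ge\kappa^4\sigma^2.\tag{14}$$
This is impossible for $p=0$, so active levels exist. In particular $\sigma\le\kappa^{-2}$.

Let $t_*$ be the smallest active level, and let $p_*\ge1$ be the number of entries with $|x_j|^2\ge t_*$. Then (14) holds for all relevant $p\ge p_*$.

**The initial set.** All levels above $t_*$ are active. By Proposition 3.2, the initial set contains the $p_*$ largest entries, and $|S|\le16Q/t_*$.

If $p_*$ is relevant, then $Qt_*\ge\kappa^4\sigma^2$ by (14). Otherwise $Q\ge\theta/8$, and $t_*\ge\Phi(t_*)\ge\kappa^4\sigma^2$. In both cases $\sigma^2|S|\le128Q^2/(\theta\kappa^4)$, which gives (11).

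**One round.** Assume (11) for the current set. By (10), $\|\mathbf L_S-\mathbf x_S\mathbf x_S^*\|\le2\eta Q$. Hence
$$|\hat Q-Q|\le2\eta Q,\qquad|\mathbf x^*\mathbf v|^2\ge\hat Q-2\eta Q\ge(1-4\eta)Q.\tag{15}$$
Also $|(\mathbf E\mathbf v)_j|\le\eta\sqrt Q\,|x_j|$. Therefore
$$\tfrac12\sqrt Q\,|x_j|\le|(\mathbf L\mathbf v)_j-(\mathbf W\mathbf v)_j|\le2\sqrt Q\,|x_j|.\tag{16}$$
For every set $U$ with $|U|\le\sigma^{-2}/2$, (10) and (11) give
$$\|(\mathbf W\mathbf v)_U\|\le\sigma\sqrt{|U|+|S|}\le\sigma\sqrt{|U|}+\eta Q.\tag{17}$$

**Size of the new set.** Put $Q'=\|\mathbf x_{S'}\|^2\le1$. For $U\subseteq S'\setminus S$ with $|U|\le\sigma^{-2}/2$, (16) and (17) yield
$$\kappa\sigma\sqrt{|U|}\le2Q'+\sigma\sqrt{|U|}+\eta Q.$$
So $\sigma\sqrt{|U|}\le4Q'/\kappa$. This excludes subsets of size $\lceil\sigma^{-2}/4\rceil$, and hence it applies to $U=S'\setminus S$ itself. Thus
$$\sigma^2|S'|\le\eta^2Q^2+16Q'^2/\kappa^2\le2\eta^2Q'^2.\tag{18}$$
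By (10), the largest eigenvalue of $\mathbf L_{S'}$ is within $3\eta Q'$ of $Q'$.

If the algorithm continues, this and (15) imply $Q'\ge(1+\nu/2)Q$. The first inequality in (18) then gives (11) for $S'$, since $\kappa$ is large. The initial energy is at least $s\|\mathbf x\|^2$, so there are at most $C\log(2/s)$ rounds.

**No early stop.** Suppose that $(1+3\nu)Q\le(1-\delta^2)\|\mathbf x\|^2$. Let $p$ be the largest index with $E_p\le(1+3\nu)Q$. It is relevant, and $p\ge p_*$. By (14), each of the $p+1$ largest entries satisfies $\sqrt Q\,|x_j|\ge\kappa^2\sigma/2$.

Let $U$ index those of them that lie outside $S'$. Then $\sigma\sqrt{|U|}\le2\sqrt Q\,\|\mathbf x_U\|/\kappa^2$. For $j\in U$, (16) gives $|(\mathbf W\mathbf v)_j|\ge\sqrt Q\,|x_j|/4$. By (17),
$$\tfrac14\sqrt Q\,\|\mathbf x_U\|\le2\kappa^{-2}\sqrt Q\,\|\mathbf x_U\|+\eta Q.$$
Hence $\|\mathbf x_U\|^2\le64\eta^2Q$, and $Q'\ge E_{p+1}-\|\mathbf x_U\|^2\ge(1+2\nu)Q$. The eigenvalue estimates above show that the algorithm continues.

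At termination, therefore, $Q>\frac{1-\delta^2}{1+\delta^2}\|\mathbf x\|^2\ge(1-2\delta^2)\|\mathbf x\|^2$. ∎

### A.3. Proof of Proposition 3.4

By (15) and Proposition 3.3,
$$\operatorname{dist}(\mathbf z,\mathbf x)^2=\|\mathbf x\|^2+\hat Q-2\sqrt{\hat Q}\,|\mathbf x^*\mathbf v|\le\|\mathbf x\|^2-Q+10\eta Q\le3\delta^2\|\mathbf x\|^2.\qquad∎$$

### A.4. Proof of Theorem 3.5

Since $\Lambda_\delta\ge1$, Lemma B.4 applies. With high probability, it confines $\lambda$ to a deterministic set of powers of 2 whose size depends only on $B$. Apply (10) and Propositions 3.2–3.4 to $\mathbf x/\lambda$ for each of these values. A union bound proves the first claim.

For (12), let $i-1$ be relevant. Then $\xi_i\ge\delta^2/k$, so $\Phi(\xi_i)\ge\delta^4\Phi(1/k)$ by Lemma B.1. This gives the third bound. The same lemma gives
$$q_{i-1}\xi_i+\Phi(\xi_i)\ge B^{-6}q_i\xi_i.$$
The first bound follows because $q_i\ge s$.

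For the second bound, fix $p$. If $q_i\ge q_p/2$, then $q_i\xi_i\ge\delta^2q_p/(2k)$. Otherwise $i<p$ and $p\xi_i\ge q_p-q_i\ge q_p/2$, so $q_i\xi_i\ge\xi_i^2\ge q_p^2/(4p^2)$. ∎

### A.5. Proof of Theorem 3.6

Work on the event of Lemma B.3(2), and let $\Delta$ be as defined there. By Lemma B.4, every nonzero $k$-sparse signal satisfies (9) after normalization. Lemmas B.2 and B.3 give, for all $k$-sparse $\mathbf z$ and all $r>0$ with $r\ge\|\mathbf x\mathbf x^*-\mathbf z\mathbf z^*\|_*$,
$$\tau\big(\mathbf L(\mathbf z,r)-\mathbf x\mathbf x^*,3k\big)\le r(C_0\rho+\Delta)\le r\|\mathbf x\|^2/120.\tag{19}$$
The last inequality holds because $\rho$ is small and $m\ge Ck\ell$.

Suppose that $\operatorname{dist}(\mathbf z_T,\mathbf x)\le2^{-T}\|\mathbf x\|/4$. Then $|\mathbf x^*\mathbf z_T|\ge\|\mathbf x\|\|\mathbf z_T\|/2$, and
$$\|\mathbf x\mathbf x^*-\mathbf z_T\mathbf z_T^*\|_*\le(\|\mathbf x\|+\|\mathbf z_T\|)\operatorname{dist}(\mathbf z_T,\mathbf x)\le2^{-T}.$$
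By (19) and Lemma B.5, $\operatorname{dist}(\mathbf z_{T+1},\mathbf x)\le2^{-T}\|\mathbf x\|/8$. It remains to check the case $T=0$.

In setting 1, Theorem 3.5 gives $\operatorname{dist}(\mathbf z,\mathbf x)\le\|\mathbf x\|/8$. By (22), thresholding at most doubles this distance.

In setting 2, on any $2k$ coordinates the vector $\mathbf L\mathbf e_j-\bar x_j\mathbf x$ has norm at most
$$C_0\rho|x_j|\|\mathbf x\|+\Delta\le\|\mathbf x\|\|\mathbf x\|_\infty/100.$$
Here we used $\|\mathbf x\|\|\mathbf x\|_\infty\ge\theta\sqrt{s_0}/4$ and $m\ge Ck\ell/s_0$. By (22), every $\mathcal H_k(\mathbf L\mathbf e_j)$ is within $\|\mathbf x\|\|\mathbf x\|_\infty/50$ of $\bar x_j\mathbf x$. The longest one, $\mathbf v$, has norm at least $0.98\|\mathbf x\|\|\mathbf x\|_\infty$. Hence $|\mathbf x^*\mathbf v|\ge\|\mathbf x\|\|\mathbf v\|/2$. Lemma B.5 and (19), with $\mathbf z=\mathbf 0$ and $r=1$, give $\operatorname{dist}(\mathbf z_0,\mathbf x)\le\|\mathbf x\|/8$. ∎

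### A.6. Proof of Theorem 3.7

Constants in this proof depend only on $\varsigma$ and $\delta$. Put $\xi=\xi_{p+1}$. Fix a placement of the signal, and let $\mathcal T$ be its support outside $H$. Take $U\subseteq\mathcal T$ with $1\le d=|U|\le D$.

**Information in one row.** Let $u$ and $w$ be the contributions of $H$ and $U$ to $\mathbf a^*\mathbf x$. The remaining entries have energy at least $\delta^2/2$. Their contribution therefore has the law of $Z+\varsigma_0\zeta$, where $\varsigma_0^2=\varsigma^2\delta^2/2$ and $Z$ is symmetric and independent of $\zeta$.

Let $N_v$ be the law of $\pm v+\varsigma_0\zeta$, with a uniform random sign. Given $(u,w)$, the variable $y$ has the law of $|X+Z|$ with $X\sim N_{u+w}$. Let $I=I(y;\mathbf a_U\mid\mathbf a_H)$ be the conditional mutual information. Comparing with the law at $w=0$ and using data processing gives
$$I\le\mathbb E\operatorname{KL}(N_{u+w}\,\|\,N_u).$$

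By convexity, this divergence is at most $|w|^2/\varsigma_0^2$. For a second bound, note that $N_v$ has density
$$f_v(z)=e^{-|v|^2/\varsigma_0^2}\cosh\big(2\operatorname{Re}(\bar vz)/\varsigma_0^2\big)$$
with respect to $N_0$. This is even in $v$. For $|v|\le1$ it is at least $c$, and its second derivatives in $v$ are bounded by $Ce^{C|z|}$. So for $|u|+|w|\le1$ we have $|f_{u+w}-f_u|\le C|w|(|u|+|w|)e^{C|z|}$. Bounding KL by the $\chi^2$ divergence in this range, we obtain for all $u,w$
$$\operatorname{KL}(N_{u+w}\,\|\,N_u)\le C\big(|u|^2|w|^2+\min\{|w|^2,|w|^4\}\big).$$

Split $w=w'+w''$, where $w'$ collects the summands of modulus at most 1. Then $\min\{|w|^2,|w|^4\}\le16|w'|^4+4|w''|^2$. Each of $w'$ and $w''$ is a sum of independent symmetric terms. Expanding the moments gives
$$I\le Cd\big(q_p\xi+\Psi(\xi)+d\xi^2\big).\tag{20}$$

**Tails of the likelihood ratio.** Let $R$ be the likelihood ratio of $(y,\mathbf a_H,\mathbf a_U)$ against $\mathbb Q$, for one row and the fixed placement. Expectations in this part are under that placement, so $\mathbb E\log R=I$.

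Given $(\mathbf a_H,\mathbf a_U)$, the density of $y$ is at most $Cy$. On $\{R>\Gamma\}$, its density given $\mathbf a_H$ alone is therefore at most $Cy/\Gamma$. Since $\mathbb Ey^2=1$,
$$\Pr(R>\Gamma)\le\inf_{Y>0}\big(Y^{-2}+CY^2/\Gamma\big)\le C\Gamma^{-1/2}\qquad\text{for all }\Gamma>0.$$
Take $\Gamma=e^4m^2$ and $\omega=1/\log\Gamma$. Integrating this tail gives $\mathbb E[R^\omega;R>\Gamma]\le C/m$.

For $r>0$ we have $r\log^2r\le C(1+\log_+r)(r\log r-r+1)$. Integrating under $\mathbb Q$ gives $\mathbb E[\log^2R;R\le\Gamma]\le CI/\omega$. Since $e^v\le1+v+v^2$ for $v\le1$, it follows that
$$\mathbb ER^\omega\le1+C\omega I+C/m.$$
Let $\mathcal R_U$ be the product of the $m$ row ratios. By (13), (20) and Markov's inequality, for small $c$,
$$\Pr(\mathcal R_U>n^{d/2})\le Ce^{-\omega d\log n/4}.$$

Since $\xi\ge\delta^2/k$, we have $m\le Ck^2\log n$, so $1/\omega=o(\sqrt{\log n})$. There are at most $k^d$ sets of size $d$. Hence the event
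$$\mathcal G=\{\mathcal R_U\le n^{|U|/2}\text{ for all }U\subseteq\mathcal T\text{ with }|U|\le D\}$$
has probability $1-o(1)$. It involves only $\mathbf y$ and the columns in $H\cup\mathcal T$.

**Low column degree.** We restrict to $\mathcal G$, following the conditioning method of Bandeira et al. (2022). Assume $\mathbb E_{\mathbb Q}f=0$, and write $\|\cdot\|$ for the norm in $L^2(\mathbb Q)$.

Under $\mathbb Q$, the columns outside $H$ are independent of each other and of all other data. The Hoeffding decomposition gives an orthogonal sum $f=\sum_{|U|\le D}f_U$ over sets $U$ disjoint from $H$. Each $f_U$ depends only on $\mathbf y$ and the columns in $H\cup U$, and it has mean zero in each column of $U$.

Fix the placement. If $U\not\subseteq\mathcal T$, integrating over a column in $U\setminus\mathcal T$ gives $\mathbb E[f_U\mathbf 1_{\mathcal G}]=0$. If $\emptyset\ne U\subseteq\mathcal T$, then
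$$\mathbb E[|f_U|\mathbf 1_{\mathcal G}]\le\mathbb E_{\mathbb Q}\big[|f_U|\,\mathcal R_U\mathbf 1\{\mathcal R_U\le n^{|U|/2}\}\big]\le n^{|U|/4}\|f_U\|.$$
A given $U$ lies in $\mathcal T$ with probability at most $(k/n)^{|U|}$. By the Cauchy–Schwarz inequality, the nonempty sets contribute at most
$$\|f\|\Big(\sum_{d\ge1}(k^2/\sqrt n)^d\Big)^{1/2}=o(1)\|f\|$$
to $|\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal G}]|$. The term $f_\emptyset$ has the same centered law under $\mathbb P$ and $\mathbb Q$, so it contributes at most $\|f\|\,\mathbb P(\mathcal G^c)^{1/2}$.

Finally, $\mathbb P(\mathcal G)\,\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb P}[f\mathbf 1_{\mathcal G}]-\operatorname{Cov}_{\mathbb P}(f,\mathbf 1_{\mathcal G})$. The covariance is at most $(\mathbb P(\mathcal G^c)\operatorname{Var}_{\mathbb P}f)^{1/2}$ in modulus. This proves the theorem. ∎

## B. Auxiliary lemmas

### B.1. Expectation of the spectrum

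**Lemma B.1.** *Suppose that the law of $\alpha$ dominates a measure $\mu_0$, possibly the law itself, that is not concentrated on a circle or a line. Then it is $B$-admissible, with $B$ depending only on $\mu_0$. For a $B$-admissible law, $\Phi$ is nondecreasing, and for $t,b\in[0,1]$,*
$$B^{-6}t^2\le\Phi(t)\le t,\qquad\Phi(bt)\ge b^2\Phi(t).$$

*Proof.* The functions $1,\operatorname{Re}a,\operatorname{Im}a,|a|^2$ are linearly independent modulo $\mu_0$-null sets. Consider their Gram matrices on growing discs. The kernels decrease and have trivial intersection, so one of these matrices is invertible. Let $f_0,\dots,f_3$ be the dual basis on that disc, extended by zero. Multiply each $f_i$ by the density of $\mu_0$ with respect to the law of $\alpha$, which is at most 1. Then $\phi=(f_1+\mathrm if_2)/2$ and $\chi=f_3$ satisfy (7).

The last identity in (7) gives $\mathbb E[|\alpha|^2;|\alpha|\le B]\ge1/B$. Hence $\mathbb E[|\alpha|^4;|\alpha|\le B]\ge B^{-2}$. On $\{|\alpha|\le B\}$ we have $\min\{1,t^2|\alpha|^4\}\ge B^{-4}t^2|\alpha|^4$, which proves the lower bound on $\Phi$. The other properties follow from the corresponding pointwise inequalities. ∎

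**Lemma B.2.** *Let $\mathbf M$ be Hermitian with $\|\mathbf M\|_*\le1$. Let $\omega_j^2$ be the $j$-th diagonal entry of $|\mathbf M|=(\mathbf M^2)^{1/2}$. There is a constant $C_0$, depending only on $B$, such that*
$$\big|\mathbb E[g(\mathbf a^*\mathbf M\mathbf a)K_{jl}(\mathbf a)]-M_{jl}\big|\le C_0\rho\,\omega_j\omega_l\qquad\text{for all }j,l.$$
*In particular, the matrix of these errors has spectral norm at most $C_0\rho$.*

*Proof.* Expanding $\mathbf a^*\mathbf M\mathbf a$ and using independence and (7) gives $\mathbb E[(\mathbf a^*\mathbf M\mathbf a)\mathbf K(\mathbf a)]=\mathbf M$.

Write $\mathbf M=\mathbf N\mathbf J\mathbf N$, where $\mathbf N=|\mathbf M|^{1/2}$ and $\mathbf J$ is Hermitian with $\|\mathbf J\|\le1$. Put $G(\mathbf X)=g(\mathbf X^*\mathbf J\mathbf X)-\mathbf X^*\mathbf J\mathbf X$. We must bound $\mathbb E[G(\mathbf N\mathbf a)K_{jl}]$.

We have $\nabla G(\mathbf X)=2(g'(\mathbf X^*\mathbf J\mathbf X)-1)\mathbf J\mathbf X$. The function $g'$ is $\rho$-Lipschitz, with $g'(0)=1$. So $\nabla G$ is $6\rho r^2$-Lipschitz on the ball of radius $r$. Consequently
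$$\begin{aligned}|G(\mathbf Z+\mathbf u)-G(\mathbf Z)-\langle\nabla G(\mathbf Z),\mathbf u\rangle|&\le3\rho(\|\mathbf Z\|+\|\mathbf u\|)^2\|\mathbf u\|^2,\\|G(\mathbf Z+\mathbf u+\mathbf w)-G(\mathbf Z+\mathbf u)-G(\mathbf Z+\mathbf w)+G(\mathbf Z)|&\le6\rho(\|\mathbf Z\|+\|\mathbf u\|+\|\mathbf w\|)^2\|\mathbf u\|\|\mathbf w\|.\end{aligned}\tag{21}$$

For $j=l$, take $\mathbf u=a_j\mathbf N\mathbf e_j$ and $\mathbf Z=\mathbf N\mathbf a-\mathbf u$ in the first line. For $j\ne l$, take also $\mathbf w=a_l\mathbf N\mathbf e_l$, and use the second line with $\mathbf Z=\mathbf N\mathbf a-\mathbf u-\mathbf w$.

In both cases $\mathbf Z$ is independent of $a_j$ and $a_l$. By (7), every term on the left except $G(\mathbf N\mathbf a)$ has zero expectation against $K_{jl}$. These expectations exist because $|G(\mathbf X)|\le\|\mathbf X\|^2$ and $\|\nabla G(\mathbf X)\|\le2\|\mathbf X\|$.

Where $K_{jl}\ne0$, we have $\|\mathbf u\|\le B\omega_j$ and $\|\mathbf w\|\le B\omega_l$. Moreover $\mathbb E\|\mathbf Z\|^2\le\sum_j\omega_j^2\le1$. This proves the entrywise bound. The spectral norm is at most the Frobenius norm, which is at most $C_0\rho\sum_j\omega_j^2$. ∎

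### B.2. Concentration and deviation analysis

For Hermitian $\mathbf M$, let $\mathbf W(\mathbf M)$ be the deviation of $\frac1m\sum_ig(\mathbf a_i^*\mathbf M\mathbf a_i)\mathbf K(\mathbf a_i)$ from its mean. Let $V(\mathbf M)$ be the deviation of $\frac1m\sum_i\min\{1,|\mathbf a_i^*\mathbf M\mathbf a_i|\}$ from its mean. Let $\mathcal M$ be the set of Hermitian matrices of rank at most 2 and nuclear norm at most 1 that are supported on at most $2k$ rows and columns.

**Lemma B.3.** *For sufficiently large $C_1$ and $C$, depending on $B$ and $\rho$, the following hold with high probability.*

1. *For a fixed $\mathbf M$, we have $\tau(\mathbf W(\mathbf M),d)\le\sigma\sqrt d$ for all $d\le\sigma^{-2}$.*
2. *If $m\ge k\ell$, then for all $\mathbf M\in\mathcal M$, both $\tau(\mathbf W(\mathbf M),3k)$ and $|V(\mathbf M)|$ are at most $\Delta:=C\sqrt{k\ell/m}+\rho/n$.*

*Proof.* The vector $\mathbf b=(\phi(a_j))_j$ has independent, centered, bounded entries. For a unit vector $\mathbf v$,
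$$\mathbf v^*\mathbf K(\mathbf a)\mathbf v=|\mathbf v^*\mathbf b|^2+\sum_j|v_j|^2\big(\chi(a_j)-|b_j|^2\big).$$
This has sub-exponential norm $O(B^2)$. Since $|g|\le1/\rho$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$|\mathbf v^*\mathbf W(\mathbf M)\mathbf v|\le C\big(\sqrt{u/m}+u/m\big)$$
with probability at least $1-2e^{-u}$. The same bound holds for $|V(\mathbf M)|$.

The unit sphere of $\mathbb C^d$ has a $1/4$-net of size at most $81^d$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. Take $u=Cd\ell$ and a union bound over net points, supports and $d$. This proves part 1.

For part 2, Markov's inequality gives $\frac1m\sum_i\|\mathbf a_i\|^2\le ne^{\beta\ell}$ with probability at least $1-e^{-\beta\ell}$. The function $g$ is 1-Lipschitz, and $\|\mathbf K(\mathbf a)\|\le B^2n$. On this event, $\mathbf W$ and $V$ are therefore $2B^2n^2e^{\beta\ell}$-Lipschitz in the spectral norm.

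Every $\mathbf M\in\mathcal M$ equals $\pm\mathbf u\mathbf u^*\pm\mathbf w\mathbf w^*$ for $2k$-sparse vectors in the unit ball. So $\mathcal M$ has a net of mesh $\rho/(2B^2n^3e^{\beta\ell})$ with at most $e^{Ck\ell}$ elements. Apply the preceding bounds on this net, with $u$ a large multiple of $k\ell$. Passing from the net to $\mathcal M$ costs at most $\rho/n$. ∎

**Lemma B.4.** *There is $\theta=\theta(B)\in(0,1)$ such that*
$$\|\mathbf x\|\le\lambda\le2\|\mathbf x\|/\sqrt\theta$$
*with high probability, for a fixed $\mathbf x\ne\mathbf 0$ and $m\ge C\ell$. If $m\ge Ck\ell$, this holds for all nonzero $k$-sparse $\mathbf x$ on the event of Lemma B.3(2).*

*Proof.* Let $g_0$ be the function $g$ with parameter $\rho_0=\min\{1,1/(2C_0)\}$. For a unit vector $\mathbf v$, Lemma B.2 and the Cauchy–Schwarz inequality give
$$\tfrac12\le\mathbb E\big[g_0(|\mathbf a^*\mathbf v|^2)\,\mathbf v^*\mathbf K(\mathbf a)\mathbf v\big]\le O(B^2)\,\rho_0^{-1}\big(\mathbb E\min\{1,|\mathbf a^*\mathbf v|^2\}\big)^{1/2}.$$
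Hence $\mathbb E\min\{1,|\mathbf a^*\mathbf v|^2\}\ge3\theta$ for some $\theta=\theta(B)>0$.

The average $\frac1m\sum_i\min\{1,y_i^2/r^2\}$ is nonincreasing in $r$. Its mean is at least $3\theta$ at $r=\|\mathbf x\|$, and at most $\theta$ at $r=\|\mathbf x\|/\sqrt\theta$. At both points its deviation is less than $\theta$. This follows from Hoeffding's inequality for a fixed signal, and from Lemma B.3(2) uniformly. The definition of $\lambda$ gives the claim. ∎

### B.3. The truncated power step

**Lemma B.5.** *Let $\mathbf x$ and $\mathbf v$ be nonzero and $k$-sparse, with $|\mathbf x^*\mathbf v|\ge\|\mathbf x\|\|\mathbf v\|/2$. If $\tau(\mathbf M-\mathbf x\mathbf x^*,3k)\le u\|\mathbf x\|^2$ with $u\le1/100$, then $\operatorname{dist}(\mathcal P(\mathbf M,\mathbf v),\mathbf x)\le15u\|\mathbf x\|$.*

*Proof.* For a $k$-sparse $\mathbf p$ and any $\mathbf d$,
$$\|\mathcal H_k(\mathbf p+\mathbf d)-\mathbf p\|\le2\max_{|U|\le2k}\|\mathbf d_U\|.\tag{22}$$
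To see this, let $U$ be the union of the supports of $\mathbf p$ and $\mathcal H_k(\mathbf p+\mathbf d)$. The second vector is a best $k$-term approximation of $(\mathbf p+\mathbf d)_U$, so it lies within $\|\mathbf d_U\|$ of it.

By homogeneity, assume that $\|\mathbf x\|=\|\mathbf v\|=1$ and that $b=\mathbf x^*\mathbf v\ge1/2$ is real. By (22), $\mathbf w=\mathcal H_k(\mathbf M\mathbf v)$ satisfies $\|\mathbf w-b\mathbf x\|\le2u$. Hence $b'=\sqrt{|\mathbf v^*\mathbf w|}$ satisfies $|b'-b|\le2u/b\le4u$. Therefore $\|\mathbf w/b'-\mathbf x\|\le6u/b'\le15u$. ∎
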